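# Sensitivity of Constrained Linear $L_1$ Regression Beyond the Linear Range: A Two-Thirds Law for Random Response Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set analysis of $L_1$ regression describes response perturbations that are too small to change the active set. We study perturbations that may change it many times. The responses are independent with bounded densities. The perturbation is independent of them, with independent centred components of root mean square size $\delta$. We bound the mean change in the fitted values, measured on the probability scale of the responses. The design and the constraints enter only through the expected proportion of multipliers near their bounds, that is, through closeness to non-uniqueness. If this proportion is at most linear in the distance to the bounds, the change is $O(\delta^{2/3})$, uniformly in the dimension. A small random reweighting of the observations ensures this for every design and all linear constraints, while without some such condition no uniform bound exists. The exponent is sharp. For unconstrained regression with standard Gaussian design and errors, a Gaussian perturbation with $\delta\le1$, $p$ parameters and $n>2p$ observations, the mean change in the estimate has exact order $\min\{\delta\sqrt p,\ (p\delta^2/n)^{1/3},\ (p\delta/n)^{1/2}\}$.

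**Key words:** sensitivity analysis, uniform stability, $L_1$ regression, active set, multipliers, random matrix.

**AMS subject classifications:** 62J05, 90C31, 60B20

## 1. Introduction

Let $y$ be a vector of $n$ responses and $X$ an $n\times p$ design matrix with rows $x_i^T$. The constrained $L_1$ regression estimate $\hat\beta(y)$ solves

$$\text{minimize}\quad S(\beta)=\sum_{i=1}^n w_i|y_i-x_i^T\beta|\quad\text{subject to}\quad\beta\in\mathcal B,\tag{1.1}$$

where $\mathcal B\ne\emptyset$ is defined by finitely many linear equalities and inequalities. The weights are $w_i=1$ unless stated otherwise. We put $\kappa=\min\{p,n\}/n$.

Shi and Lukas (2005), extending Narula and Wellington (1985), found the effect on $\hat\beta$ of a small change in $y$. Their error bound is proportional to a norm of the inverse of the base matrix, which is formed from the active equations and constraints. It holds within a radius that depends on the data and can be tiny. To stay inside it, their trigonometric experiments use random perturbations of $\pm10^{-9}$. In agreement with Ellis (1998), they conclude that the estimate is stable but not uniformly so. Collinearity governs its sensitivity to the responses, and closeness to non-uniqueness matters in addition for the predictors.

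We ask what a random perturbation of size $\delta$ does outside that radius. Is there a modulus of continuity that does not depend on the design, the constraints or the dimension? For the fitted values, the two sources of instability exchange roles. Collinearity does not appear in the bound, and closeness to non-uniqueness is the only obstruction. When it is controlled, the modulus is $\delta^{2/3}$.

The closest earlier work that we know concerns Gaussian designs with $p$ proportional to $n$. Bellec and Koriyama (2024) found the limiting correlation of two smooth M-estimates fitted to overlapping samples. Pintelas (2027) showed that $L_1$ regression is critical in this setting: the excess variance of $K$-fold cross-validation, after letting $n\to\infty$, grows like $K^{1/3}$. That cube root is related to our exponent, but these are limit theorems in which a fixed fraction of the data is changed. Our bounds hold in finite samples at every scale of perturbation, and those in Section 3 allow any design and any constraints. For linear programs over 0/1 polytopes with random costs, Beier and Vöcking (2006) and Friedlander (2026) bound the optimality gap and the radius within which the solution does not move at all. We use the device, familiar from that literature, of revealing all but one random input.

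Section 2 sets up the framework. In Section 3, Theorem 3.1 bounds the change in the fit in terms of the multipliers near their bounds, and Corollary 3.1 gives the two-thirds law. Theorem 3.2 shows that random weights always supply the condition that it needs. In Section 4, Theorem 4.1 determines the mean change in the unconstrained estimate for Gaussian data with $n>2p$, up to absolute constants. The exponent of $\delta$ is $1$ below $1/(n\sqrt p)$, then $2/3$ up to $p/n$, and then $1/2$ up to $\delta=1$. For fixed $p$ the middle range disappears. Section 5 gives examples, one of which shows that the multiplier term cannot be dropped. Throughout, the perturbation is independent of the data. We do not treat perturbations chosen after seeing $y$, or perturbations to $X$.

## 2. Active set framework

Let $\mathcal C=\{X\beta:\beta\in\mathcal B\}$. For a fit $u\in\mathcal C$, the residual vector is $r=y-u$ and the active set is $\mathcal A=\{i:r_i=0\}$. Let $V(y)$ be the optimal value of (1.1). We write $\|\cdot\|$ for the Euclidean or operator norm. The following form of the optimality conditions is standard (see Rockafellar (1970)).

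**Theorem 2.1** *A fit $u\in\mathcal C$ is optimal if and only if there is a multiplier vector $\lambda\in\mathbb R^n$ with*

$$|\lambda_i|\le w_i,\quad \lambda_ir_i=w_i|r_i|\quad(1\le i\le n),\qquad \lambda^T(v-u)\le0\quad(v\in\mathcal C).\tag{2.1}$$

*For every optimal $u$, the set of such $\lambda$ is the subdifferential of the convex function $V$ at $y$. In particular, $\lambda$ is unique for almost every $y$.*

If $u$ or $\lambda$ is not unique, we take the one of least norm. We call $s_i=w_i-|\lambda_i|$ the *slack* of an active equation. A small slack is what Shi and Lukas (2005, Remark 4.1) mean by being close to non-unique. Since $\mathcal C$ lies in a subspace of dimension at most $p$, we have $|\mathcal A|\le\kappa n$ for almost every $y$.

The first lemma is a global form of the known fact that an inactive response can be moved without changing the fit (Shi and Lukas (2005, Lemma 3.1)).

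**Lemma 2.1** *Fix the weights and all the responses except $y_i$. There are $-\infty\le a\le b\le\infty$, not depending on $y_i$, such that $u_i=\operatorname{median}(a,y_i,b)$. Moreover, $\lambda_i$ is a nondecreasing function of $y_i$.*

**Proof** Add $\epsilon\|u\|^2$ to the objective. Minimizing over the other coordinates leaves a function $H(u_i)+w_i|y_i-u_i|$, where $H$ is closed, strongly convex and does not depend on $y_i$. Its minimizer is the median of $y_i$ and the minimizers $a_\epsilon\le b_\epsilon$ of $H(t)\pm w_it$. As $\epsilon\to0$, the penalized fit tends to the optimal fit of least norm. Take a subsequence along which $a_\epsilon$ and $b_\epsilon$ converge in $[-\infty,\infty]$. The last claim follows from the monotonicity of a subdifferential. ∎

A prime will denote a quantity belonging to the perturbed response vector $y'=y+\Delta$, with the same weights.

**Lemma 2.2** *We have*

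$$G:=\sum_{i=1}^n(|r_i|+|r_i'|)\,|\lambda_i'-\lambda_i|\le\Delta^T(\lambda'-\lambda).\tag{2.2}$$

**Proof** By (2.1), the $i$th term of $G$ equals $(r_i'-r_i)(\lambda_i'-\lambda_i)$, and $(u'-u)^T(\lambda'-\lambda)\ge0$. Now use $r'-r=\Delta-(u'-u)$. ∎

## 3. Perturbations to the responses for a general design

In this section we assume the following.

* The $y_i$ are independent, with distribution functions $F_i$ and densities bounded by $L$.
* The vector $\Delta$ is independent of $y$, and $E\|\Delta\|^2\le n\delta^2$.
* The weights are independent of $(y,\Delta)$, with $w_i\ge1$ and $Ew_i\le2$.

The linear model need not be correct, and the $y_i$ need not have moments. A random design is allowed if the assumptions hold conditionally on it. We call $\Delta$ *centred* if its components are independent with mean zero.

We measure the effect of $\Delta$ by

$$N=\#\{i:\operatorname{sign}r_i'\ne\operatorname{sign}r_i\},\qquad d=\frac1n\sum_{i=1}^n|F_i(u_i')-F_i(u_i)|,$$

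where $\operatorname{sign}0=0$. Thus $N$ includes every equation that enters or leaves the active set. On an interval where the density of $y_i$ is bounded below, the $i$th term of $d$ is comparable to $|u_i'-u_i|$.

**Definition 3.1** For $0<\eta\le1$, let $n\,\omega(\eta)$ be the expected number of active equations with slack less than $\eta$, in the original or the perturbed problem, whichever is larger.

**Theorem 3.1** *If $\Delta$ is centred, then for every $0<\eta\le1$,*

$$\frac{EN}{n}\le2\omega(\eta)+\frac{8L\delta}{\sqrt\eta},\qquad Ed\le\frac{EN}{n}+L\delta.\tag{3.1}$$

*For general $\Delta$, in particular for a fixed vector, the same holds with $\sqrt{L\delta}$ in place of $L\delta$ in the first inequality.*

**Proof** We first bound $EG$. Suppose that $\Delta$ is centred. By Lemma 2.1, $\lambda_i'=\varphi(y_i+\Delta_i)$, where $\varphi$ is nondecreasing, takes values in $[-w_i,w_i]$, and depends only on the weights and the $y_j'$ with $j\ne i$. Independence gives $E\Delta_i\lambda_i=E\Delta_i\varphi(y_i)=0$. Monotonicity gives $\int|\varphi(t+\Delta_i)-\varphi(t)|\,dt\le2w_i|\Delta_i|$. Integrating over $y_i$ first, we obtain

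$$E\Delta_i(\lambda_i'-\lambda_i)=E\Delta_i\{\varphi(y_i+\Delta_i)-\varphi(y_i)\}\le4L\,E\Delta_i^2 .$$

Hence $EG\le4nL\delta^2$ by (2.2). For general $\Delta$, the bound $|\lambda_i'-\lambda_i|\le2w_i$ gives $EG\le4n\delta$.

Next let $N_\eta$ count the indices at which the sign changes and $|\lambda_i'-\lambda_i|\ge\eta$. By Lemma 2.1, $0<|r_i|\le t$ means that $y_i\in[a-t,a)\cup(b,b+t]$, which has probability at most $2Lt$. The same bound holds for $r_i'$. An index counted by $N_\eta$ either has $|r_i|$ or $|r_i'|$ in $(0,t]$, or contributes at least $\eta t$ to $G$. Therefore $EN_\eta\le4nLt+EG/(\eta t)$. Optimizing over $t$ gives

$$EN_\eta\le8nL\delta/\sqrt\eta\tag{3.2}$$

in the centred case, and $EN_\eta\le8n\sqrt{L\delta/\eta}$ in general.

If the sign changes at $i$ and $|\lambda_i'-\lambda_i|<\eta\le1$, then equation $i$ is inactive in one problem and active in the other, with slack less than $\eta$. This proves the first inequality in (3.1).

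Finally, condition on everything except $y_i$, and let $\pi_i$ be the conditional probability of a sign change at $i$. Write $u_i=\operatorname{median}(a,y_i,b)$ and $u_i'=\operatorname{median}(a',y_i+\Delta_i,b')$. We have $r_i<0$ exactly when $y_i<a$, and $r_i'<0$ exactly when $y_i<a'-\Delta_i$. So

$$\pi_i\ge|F_i(a)-F_i(a'-\Delta_i)|\ge|F_i(a)-F_i(a')|-L|\Delta_i|,$$

and likewise for $b,b'$. The median commutes with $F_i$ and is 1-Lipschitz in the maximum norm. Hence

$$|F_i(u_i')-F_i(u_i)|\le\max\{|F_i(a')-F_i(a)|,\ |F_i(b')-F_i(b)|,\ L|\Delta_i|\}\le\pi_i+L|\Delta_i|.$$

Take expectations and average over $i$. ∎

**Corollary 3.1** *Suppose that $\omega(\eta)\le\Omega\eta$ for $0<\eta\le1$. If $\Delta$ is centred, then $EN/n$ and $Ed$ are at most*

$$11\max\{(\Omega L^2\delta^2)^{1/3},\ L\delta\}.\tag{3.3}$$

*For general $\Delta$ they are at most $11\max\{(\Omega L\delta)^{1/3},(L\delta)^{1/2}\}$.*

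**Proof** Take $\eta=\min\{1,(L\delta/\Omega)^{2/3}\}$ in (3.1). In the general case we may assume $L\delta\le1$, and we replace $L\delta$ by its square root throughout. ∎

The hypothesis of the corollary can always be arranged. We use exponential perturbations, as Kalai and Vempala (2005) did to stabilize online decisions.

**Theorem 3.2** *Let $0<\theta\le1$ and $w_i=1+\theta e_i$, where the $e_i$ are independent standard exponential variables, independent of the data and of $\Delta$. Then $\omega(\eta)\le\kappa\eta/\theta$ for every design and every set of constraints. Consequently, for centred $\Delta$,*

$$\max\{EN/n,\ Ed\}\le11\max\{(\kappa L^2\delta^2/\theta)^{1/3},\ L\delta\}.\tag{3.4}$$

**Proof** Fix $y$ and all the weights except $w_i$. Let $\tau\in[1,\infty]$ be the infimum of the values $w\ge1$ of $w_i$ for which some optimal fit has $r_i=0$. For such a $w$, this fit and its multiplier vector satisfy (2.1) for every $w_i>w$ as well. Then $|\lambda_i|\le w<w_i$, so every optimal fit has $r_i=0$.

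It follows that equation $i$ is inactive for $w_i<\tau$ and active for $w_i>\tau$. In the latter case $s_i\ge w_i-\tau$ whenever the multiplier vector is unique, which is almost surely so. By the memoryless property,

$$P(i\in\mathcal A,\ s_i<\eta)\le P(\tau\le w_i<\tau+\eta)\le\frac\eta\theta P(w_i>\tau)=\frac\eta\theta P(i\in\mathcal A).$$

Sum over $i$ and use $|\mathcal A|\le\kappa n$. The same argument applies to $y'$. ∎

**Remark 3.1** (1) The reweighting costs little in fit. The unweighted objective at the reweighted solution is at most the weighted objective at the unweighted solution. Its mean over the weights is therefore at most $1+\theta$ times the unweighted optimum.

(2) The exponent has a simple interpretation. If a fraction $\epsilon$ of the equations switch between active and inactive, most of them involve a residual of order at least $\epsilon/L$ and a slack of order at least $\epsilon/\Omega$. So $G/n$ is at least cubic in $\epsilon$, while its mean is at most quadratic in $\delta$. Aldous and Percus (2003) predicted a cubic law of this kind for near-optimal random matchings.

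## 4. Perturbations to the responses for a Gaussian design

Now take unit weights and no constraints. Let the $x_i$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ nonsingular, and let $y=X\beta_0+\varepsilon$. Here $X$, $\varepsilon\sim N(0,I)$ and $\Delta\sim N(0,\delta^2I)$ are independent. Define

$$M(\delta)=E\|\Sigma^{1/2}(\hat\beta(y+\Delta)-\hat\beta(y))\|.$$

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute.

**Theorem 4.1** *For all $p\ge1$, $n>2p$ and $0<\delta\le1$,*

$$M(\delta)\asymp\begin{cases}\delta\sqrt p,&\delta\le1/(n\sqrt p),\\ (\kappa\delta^2)^{1/3},&1/(n\sqrt p)\le\delta\le\kappa,\\ (\kappa\delta)^{1/2},&\kappa\le\delta\le1.\end{cases}$$

By equivariance we may take $\Sigma=I$ and $\beta_0=0$. The multiplier vectors are now the maximizers of $y^T\lambda$ over the polytope $\{\lambda\in[-1,1]^n:X^T\lambda=0\}$, and $V(y)=y^T\lambda$.

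A vertex of this polytope has at least $n-p$ coordinates equal to $\pm1$. For each choice of these coordinates and their signs, the other $p$ coordinates, solved from $X^T\lambda=0$, have a density. So almost surely every vertex has exactly $p$ coordinates in $(-1,1)$. By (2.1), every optimal fit interpolates the corresponding $p$ observations of an optimal vertex. Hence $\hat\beta(y)$ is unique for every $y$, and it is continuous and piecewise linear. For almost every $y$ we have $|\mathcal A|=p$, and locally $\hat\beta=X_{\mathcal A}^{-1}y_{\mathcal A}$. Here $X_{\mathcal A}$, the matrix of active rows, is the transpose of the base matrix.

We need three lemmas. The first is a standard net estimate.

**Lemma 4.1** *There is an absolute $\gamma>0$ such that, with probability at least $1-2e^{-n/2}$, every $v\in\mathbb R^p$ satisfies $|x_i^Tv|\ge\gamma\|v\|$ for at least $n/10$ indices $i$.*

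**Proof** We have $\|X\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. Take a $\gamma$-net of the unit sphere with at most $(3/\gamma)^{n/2}$ points. Suppose that the norm bound holds and the claim fails for a unit vector $v$. Then the nearest net point $v_0$ has $|x_i^Tv_0|\le11\gamma$ for at least $0.8n$ indices. The probability that some net point does so is at most $(3/\gamma)^{n/2}2^n(11\gamma)^{0.8n}$, which is at most $e^{-n}$ for small $\gamma$. ∎

The second lemma is an exact version of the leave-one-predictor-out method of El Karoui et al. (2013). Let $\tilde X$ consist of the first $p-1$ columns of $X$, and let $\tilde\lambda(\cdot)$ and $\tilde V(\cdot)$ be its multiplier vector and optimal value. For $p=1$ the corresponding fit is zero. Let $z,\xi\sim N(0,I_n)$ be independent of each other and of $(\tilde X,\Delta)$.

**Lemma 4.2** *(1) $E\|\hat\beta\|^2=p\,E\hat\beta_p^2\lesssim\kappa$.*

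*(2) For $t\in\mathbb R$ put $z'=z+\Delta/\sqrt{1+t^2}$, $\ell=\tilde\lambda(z)$ and $\ell'=\tilde\lambda(z')$. The probability that $t$ lies between $\hat\beta_p$ and $\hat\beta_p'$ is*

$$J(t)=P\{(\xi-tz)^T\ell\ \text{ and }\ (\xi-tz)^T\ell'\ \text{ have opposite signs}\},$$

*and $M(\delta)\asymp\sqrt p\int J(t)\,dt$.*

**Proof** Let $g$ be the last column of $X$. Then $\hat\beta_p$ is the unique minimizer of the convex function $t\mapsto\tilde V(y-tg)$. For fixed $t$, it follows that almost surely $\hat\beta_p>t$ if and only if $g^T\tilde\lambda(y-tg)>0$, and likewise for $y'$.

The vectors $z=(y-tg)/\sqrt{1+t^2}$ and $\xi=(g+ty)/\sqrt{1+t^2}$ are independent and standard normal, and $\xi-tz=g\sqrt{1+t^2}$. Since $\tilde\lambda$ is invariant under positive scaling, this gives the formula for $J(t)$. Thus $\int J(t)\,dt=E|\hat\beta_p'-\hat\beta_p|$. Part (2) follows because $\hat\beta'-\hat\beta$ has a rotation invariant law.

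The same argument gives $P(\hat\beta_p>t)=P(\xi^T\ell>t\tilde V(z))$ for all $t$. So $\hat\beta_p$ has the law of $\xi^T\ell/\tilde V(z)$, and $E\hat\beta_p^2\le nE\tilde V(z)^{-2}$. Lemma 4.1, applied to the matrix $[\tilde X,z]$, gives

$$P(\tilde V(z)<\gamma n/10)\le2e^{-n/2}.\tag{4.1}$$

Also, $\tilde V(z)$ is at least the Euclidean distance from $z$ to the range of $\tilde X$. This is a $\chi$ variable with $n-p+1\ge3$ degrees of freedom, so $E\tilde V(z)^{-5/2}\le C$. Hölder's inequality on the event in (4.1) now gives $E\tilde V(z)^{-2}\lesssim n^{-2}$, which proves (1). ∎

The third lemma describes the multipliers and the base matrix. It starts from the change of variables behind the finite-sample density of Koenker and Bassett (1978). The limit law of the base matrix for fixed $p$ was studied by Knight (2008).

Write $\sigma_j$ for the $j$th *smallest* singular value. We use the following result (Wei (2017, Theorem 1.6); see also Szarek (1991)). If $Z$ is a $q\times q$ standard Gaussian matrix, then

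$$P(\sigma_j(Z)>Ctj/\sqrt q)\le e^{-ctj}\qquad(t>1,\ 1\le j\le q).\tag{4.2}$$

**Lemma 4.3** *(1) $\omega(\eta)\le\kappa\eta$ for $0<\eta\le1$.*

*(2) The Frobenius norm satisfies $E\|X_{\mathcal A}^{-1}\|_F\lesssim\sqrt p$.*

*(3) $P(\sigma_j(X_{\mathcal A})\le Cj/\sqrt p)\ge0.9$ for each $1\le j\le p$.*

**Proof** By exchangeability we may condition on $\mathcal A=h=\{1,\dots,p\}$. Before conditioning, define

$$\beta=X_h^{-1}y_h,\qquad \nu=(1+\|\beta\|^2)^{1/2},\qquad Q=(I+\beta\beta^T)^{1/2},\qquad B=X_hQ.$$

The density of $(X_h,\beta)$ is proportional to $|\det X_h|\exp(-\|B\|_F^2/2)$. Since $\det Q=\nu$, the density of $(B,\beta)$ is proportional to

$$|\det B|\,e^{-\|B\|_F^2/2}\,\nu^{-p-1}.$$

So $\beta$ is independent of $B$ and has the multivariate Cauchy law, which is a scale mixture of centred spherical normal laws.

For $i>p$ let $\rho_i=(y_i-x_i^T\beta)/\nu$. These variables are independent and standard normal, and independent of $(B,\beta)$. Given all of these, the $x_i$ with $i>p$ are independent $N(-\rho_i\beta/\nu,\,Q^{-2})$ vectors. Put

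$$\mu=-X_h^{-T}\sum_{i>p}\operatorname{sign}(\rho_i)x_i,\qquad\rho=\sum_{i>p}|\rho_i|.$$

By Theorem 2.1, almost surely $\mathcal A=h$ if and only if $\mu\in[-1,1]^p$, and then $\lambda_h=\mu$.

Since $Q\beta=\nu\beta$, the conditional law of $B^T\mu$ is $N(\rho\beta,(n-p)I)$. Integrating over $\rho$ and $\beta$, we see that the law of $B^T\mu$ given $B$ is a mixture of laws $N(0,TI)$ with $T\ge n-p$, and the mixing law does not depend on $B$. Adjoin $T$ to the probability space. Given $T$ and $\mathcal A=h$, the density of $(B,\mu)$ is proportional to

$$(\det B)^2\exp\{-\tfrac12\|B\|_F^2-\tfrac1{2T}\|B^T\mu\|^2\},\qquad\mu\in[-1,1]^p.$$

Set $R=(I+\mu\mu^T/T)^{1/2}$ and $B_0=RB$. The density of $(B_0,\mu)$ is then proportional to

$$(\det B_0)^2e^{-\|B_0\|_F^2/2}\,(1+\|\mu\|^2/T)^{-(p+2)/2},\qquad\mu\in[-1,1]^p.\tag{4.3}$$

This is nonincreasing in each $|\mu_i|$, so $|\mu_i|>1-\eta$ has conditional probability at most $\eta$. The same holds for $y'$, which has the law of a multiple of $y$. This proves (1).

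By (4.3), $B_0^TB_0$ is a standard Wishart matrix with $p+2$ degrees of freedom, and therefore $E\|B_0^{-1}\|_F^2=p$. We have $X_h^{-1}=QB_0^{-1}R$, with $\|R\|^2\le1+p/(n-p)\le2$ and $\|Q\|^2=1+\|\hat\beta\|^2$. Part (2) follows from the Cauchy–Schwarz inequality and Lemma 4.2(1).

Finally, $R^{-1}$ and $Q^{-1}$ are contractions, so $\sigma_j(X_h)\le\sigma_j(B_0)$. The singular values of $B_0$ have the law of those of $p$ columns of a $(p+2)\times(p+2)$ standard Gaussian matrix $Z$. By interlacing, the $j$th smallest is at most $\sigma_{j+2}(Z)$. Now (3) follows from (4.2). ∎

**Proof of Theorem 4.1** Below, $\delta_0$ is a small absolute constant and $K$ is a large one. The results of Section 3 apply with $L=1/2$.

*Step 1. General bounds.* Let $y_\alpha=y\cos\alpha+y^\circ\sin\alpha$, where $y^\circ$ is an independent copy of $y$, and put $m(\alpha)=E\|\hat\beta(y_\alpha)-\hat\beta(y)\|$. The process $y_\alpha$ is stationary, so $m$ is subadditive. The derivative of $y_\alpha$ is standard normal and independent of $(X,y_\alpha)$. Integrating along the path and using Lemma 4.3(2) gives $m(\alpha)\lesssim\alpha\sqrt p$.

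If $\delta=\tan\alpha$, we may take $y'=y_\alpha\sec\alpha$. Then

$$m(\alpha)\le M(\delta)\le m(\alpha)+C\delta^2\sqrt\kappa.\tag{4.4}$$

The upper bound follows from Lemma 4.2(1). For the lower bound, the pair $v=\hat\beta(y)$, $v'=\hat\beta(y_\alpha)$ is exchangeable, and $(v'\sec\alpha-v)-(v\sec\alpha-v')=(1+\sec\alpha)(v'-v)$.

Next write $\Delta=X\zeta+\Delta^\perp$, with $\Delta^\perp$ orthogonal to the range of $X$. Then $\hat\beta'-\hat\beta=\zeta+\hat\beta(y+\Delta^\perp)-\hat\beta(y)$. Given $X$, the vector $\zeta$ is symmetric and independent of $(y,\Delta^\perp)$. Hence $M(\delta)\ge E\|\zeta\|\ge E(\|X\zeta\|/\|X\|)$, where $\|X\zeta\|/\delta$ is a $\chi_p$ variable independent of $X$. Together with (4.4) and Lemma 4.2(1), this gives

$$\delta\sqrt\kappa\lesssim M(\delta)\lesssim\min\{\delta\sqrt p,\sqrt\kappa\}.\tag{4.5}$$

This proves the upper bound in the first range, and both bounds for $\delta\ge\max\{\kappa,\delta_0\}$.

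*Step 2. The upper bound in the second range.* Outside an event of probability $O(e^{-cn})$, the conclusion of Lemma 4.1 holds and $\|y\|_1,\|y'\|_1\le2n$. Comparison with the zero fit gives $\|u\|_1,\|u'\|_1\le4n$. So each fit has at most $n/40$ coordinates outside $[-160,160]$. At least $n/20$ indices therefore have both fitted values in this interval and $|u_i'-u_i|\ge\gamma\|\hat\beta'-\hat\beta\|$. Thus $\|\hat\beta'-\hat\beta\|\lesssim d$. Using Lemma 4.2(1) on the exceptional event, we get

$$M(\delta)\lesssim Ed+e^{-cn}.\tag{4.6}$$

In the second range $(\kappa\delta^2)^{1/3}\ge\max\{\delta,1/n\}$. The upper bound now follows from Corollary 3.1 and Lemma 4.3(1).

*Step 3. The upper bound for $\kappa\le\delta\le\delta_0$.* We use the notation of Lemma 4.2, with $|t|\le1$. Let $\tilde N$ be the number of residual sign changes between $z$ and $z'$ for the design $\tilde X$. Theorem 3.1 with $\eta=1$ gives $E\tilde N\lesssim n\delta$. Since $\|\ell'-\ell\|^2\le4(\tilde N+p)$,

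$$E\|\ell'-\ell\|\lesssim\sqrt{n\delta}.\tag{4.7}$$

Both $\|\ell\|^2$ and $\|\ell'\|^2$ lie in $[n/2,n]$, so the angle $\vartheta$ between $\ell$ and $\ell'$ satisfies $\vartheta\lesssim\|\ell'-\ell\|/\sqrt n$. Put $f=z^T\ell/\|\ell\|$ and $f'=z^T\ell'/\|\ell'\|$. Given everything except $\xi$, the event defining $J(t)$ is

$$(Z-tf)(Z'-tf')<0,\tag{4.8}$$

where $Z,Z'$ are standard normal variables with correlation $\cos\vartheta$.

By (4.1), outside an event of probability $O(e^{-cn})$ we have $\gamma n/10\le z^T\ell\le2n$ and $\|z'-z\|\le2\delta\sqrt n$. The optimality of $\ell$ and $\ell'$ then gives

$$0\le z^T(\ell-\ell')\le(z'-z)^T(\ell'-\ell)\le2\delta\sqrt n\,\|\ell'-\ell\|\le4\delta n.$$

For small $\delta_0$ it follows that $f\asymp f'\asymp\sqrt n$ and $|f-f'|\lesssim\|\ell'-\ell\|$.

The classical formula for the bivariate normal distribution gives

$$P\{(Z-x)(Z'-x)<0\}=\frac1\pi\int_0^\vartheta e^{-x^2/(1+\cos\psi)}\,d\psi\le\frac\vartheta\pi e^{-x^2/2}.$$

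Take $x=tf$ and add the probability that $Z'$ lies between $tf$ and $tf'$. The conditional probability of (4.8) is then at most $Cn^{-1/2}\|\ell'-\ell\|e^{-cnt^2}$. By (4.7),

$$J(t)\lesssim\sqrt\delta\,e^{-cnt^2}+e^{-cn}\qquad(|t|\le1).$$

Also $\int_{|t|>1}J(t)\,dt\le E\hat\beta_p^2+E(\hat\beta_p')^2\lesssim1/n$. Since $\delta\ge1/n$, we obtain $\int J(t)\,dt\lesssim\sqrt{\delta/n}$. Hence $M(\delta)\lesssim\sqrt{\kappa\delta}$.

*Step 4. The lower bound for $K\kappa\le\delta\le\delta_0$.* Keep the notation of Step 3, with $|t|\le n^{-1/2}$. In this step, fits and residuals refer to $z,z'$ and $\tilde X$. Let

$$Y=\#\{i:0<|r_i|\le\delta,\ r_ir_i'<0\}.$$

We first show that $EY\gtrsim n\delta$. Fix $i$, and let $[a,b]$ and $[a',b']$ be the intervals of Lemma 2.1 for $z$ and $z'$. They are independent of $(z_i,z_i')$. Since $\|u\|_1\le2\|z\|_1$, exchangeability gives $E|u_i|\le3$, and similarly $E|u_i'|\le3$. So each interval meets $[-30,30]$ with probability at least $0.9$.

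If an interval does so and is longer than $\delta$, then equation $i$ is active in the corresponding problem with conditional probability at least $c\delta$. The unconditional probability of being active is at most $\kappa\le\delta/K$. Hence, for large $K$, with probability at least $1/2$ both intervals meet $[-30,30]$ and have length at most $\delta$. In that case $i$ is counted by $Y$ whenever

* $z_i\in(b,b+\delta]$ and $z_i'-z_i<-2\delta$, if $a'\ge a$;
* $z_i\in[a-\delta,a)$ and $z_i'-z_i>2\delta$, if $a'<a$.

Each of these events has conditional probability at least $c\delta$. So $EY\gtrsim n\delta$.

For the second moment, fix $\tilde X$ and all coordinates of $z$ except $z_i,z_j$. Two values of $(z_i,z_j)$ that give the same pair of nonzero residual signs give the same fit. Indeed, by (2.1), both fits remain optimal when $z_i$ and $z_j$ are moved far out in the directions of these signs, and the optimal fit is unique. Thus the event $0<|r_i|,|r_j|\le\delta$ confines $(z_i,z_j)$ to four squares of side $\delta$, and has probability at most $\delta^2$. Therefore $EY^2\le n\delta+(n\delta)^2\le2(n\delta)^2$. The Paley–Zygmund inequality gives $P(Y\ge cn\delta)\ge c_1$, where $c_1>0$ does not depend on $\delta_0$.

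The event that $\tilde N>n/4$ or $\|z\|_1>2n$ has probability $O(\delta)$, which is less than $c_1/2$ for small $\delta_0$. Outside it, $|tf|\le C$, and at least $n/4$ indices have $\ell_i'=\ell_i=\pm1$. At least $Y$ indices have $\ell_i'=-\ell_i=\pm1$. So, with probability at least $c_1/2$, we have $|tf|\le C$ and

$$n\sin^2\vartheta\ge\min_x\|\ell'-x\ell\|^2\ge\min\{Y,n/4\}\gtrsim n\delta.$$

Now write

$$Z'-tf'=(Z-tf)\cos\vartheta+Z^\perp\sin\vartheta+t(f\cos\vartheta-f'),$$

with $Z^\perp$ standard normal and independent of $Z$. If the last term is nonnegative, then (4.8) holds when $-\sin\vartheta<Z-tf<0$ and $Z^\perp>1$. Otherwise it holds when $0<Z-tf<\sin\vartheta$ and $Z^\perp<-1$. When $|tf|\le C$, each of these events has probability at least $c\sin\vartheta$. Hence $J(t)\gtrsim\sqrt\delta$ for $|t|\le n^{-1/2}$, and $M(\delta)\gtrsim\sqrt{\kappa\delta}$.

*Step 5. We have $M(\delta)\gtrsim\delta$ for $\delta\le\min\{K\kappa,1\}$.* By (4.5) we may assume that $\kappa$ is below a small absolute constant. Let $\alpha=\arctan\delta$, and choose an integer $j$ with $2K\kappa\le j\alpha\le3K\kappa$. Step 4 applies to $\tan(j\alpha)$, so (4.4) gives $m(j\alpha)\gtrsim\kappa$. By subadditivity,

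$$M(\delta)\ge m(\alpha)\ge m(j\alpha)/j\gtrsim\delta.$$

In particular, this completes the third range.

*Step 6. The lower bound for $\delta\le\kappa$.* Put $N_0=\max\{1,(n^2p\delta^2)^{1/3}\}$, so that $N_0\le p$. In both of the first two ranges, the required bound is

$$M(\delta)\gtrsim\delta\sqrt{p/N_0}.\tag{4.9}$$

We show that only about $N_0$ equations leave the active set, and that the remaining ones force a large move. The idea is related to the cutting argument of Wyart, Nagel and Witten (2005) for marginally rigid networks.

Let $\mathcal D=\mathcal A\setminus\mathcal A'$ and $\eta_0=N_0/p$. Each $i\in\mathcal D$ has $|\lambda_i'-\lambda_i|\ge s_i$. Since $n\delta\le N_0\sqrt{\eta_0}$, (3.2) gives

$$E\,\#\{i\in\mathcal D:s_i\ge\eta\}\le4N_0\sqrt{\eta_0/\eta}\qquad(0<\eta\le1).$$

For $i\in\mathcal A$ let $q_i=\min\{1,(\eta_0/s_i)^2\}$. This estimate and Lemma 4.3(1) yield

$$E\sum_{i\in\mathcal A}q_i\le2N_0,\qquad E|\mathcal D|\le5N_0,\qquad E\sum_{i\in\mathcal D}\log\frac1{q_i}\le\int_{\eta_0}^14N_0\sqrt{\frac{\eta_0}\eta}\,\frac{2\,d\eta}\eta\le16N_0.$$

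Let $k=\lceil230N_0\rceil$. By Markov's inequality, all three random quantities are at most $k$ with probability at least $0.9$. If $2k>p$, then (4.9) follows from Step 5. So assume that $2k\le p$.

Let $\mathcal F$ be the family of sets $H\subset\mathcal A$ with $|H|\le k$ and $\prod_{i\in H}q_i\ge e^{-k}$. It depends only on $(X,y)$. If $\sum_{i\in\mathcal A}q_i\le k$, then

$$|\mathcal F|\le e^k\prod_{i\in\mathcal A}(1+q_i)\le e^{2k}.$$

Thus, with probability at least $0.9$, we have $|\mathcal F|\le e^{2k}$ and $\mathcal D\in\mathcal F$.

Let $U$ be the span of the left singular vectors of $X_{\mathcal A}$ for its $2k$ smallest singular values. For each $H\in\mathcal F$, choose a $k$-dimensional subspace of $U$ whose vectors vanish on $H$. Let $v_H$ be the projection of $\Delta_{\mathcal A}$ on this subspace. Given $(X,y)$, the variable $\|v_H\|^2/\delta^2$ is $\chi_k^2$, and $P(\chi_k^2\le e^{-7}k)\le e^{-3k}$. Take a union bound over $\mathcal F$ and use Lemma 4.3(3). With probability at least $0.7$,

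$$\mathcal D\in\mathcal F,\qquad\|v_{\mathcal D}\|\ge c\delta\sqrt k,\qquad\sigma_{2k}(X_{\mathcal A})\le Ck/\sqrt p.$$

The vector $\Delta_{\mathcal A}-X_{\mathcal A}(\hat\beta'-\hat\beta)=r'_{\mathcal A}$ is supported on $\mathcal D$, so it is orthogonal to $v_{\mathcal D}$. Therefore

$$\|v_{\mathcal D}\|^2=v_{\mathcal D}^TX_{\mathcal A}(\hat\beta'-\hat\beta)\le\sigma_{2k}(X_{\mathcal A})\,\|v_{\mathcal D}\|\,\|\hat\beta'-\hat\beta\|.$$

So $\|\hat\beta'-\hat\beta\|\gtrsim\delta\sqrt{p/k}$ with probability at least $0.7$. This proves (4.9) and the theorem. ∎

**Remark 4.1** (1) By (4.6), $Ed\asymp(\kappa\delta^2)^{1/3}$ in the second range for large $n$. Since we may take $\Omega=\kappa$, the first term of (3.3) is attained. In particular the exponent $2/3$ cannot be increased.

(2) For least squares, the mean change is of order $\delta\sqrt\kappa$. The $L_1$ estimate is therefore more sensitive by a factor of order $\min\{\sqrt n,\ \kappa^{-1/6}\delta^{-1/3},\ \delta^{-1/2}\}$. The base matrix accounts for the first of these factors, which overstates the effect once $\delta$ is much larger than $1/(n\sqrt p)$.

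## 5. Examples

**Example 5.1** *An orthogonal design with no uniform modulus*

This example shows that the term $\omega(\eta)$ in (3.1) cannot be removed, even when the solution is unique. Let $1/\delta\ge10$ be an integer, and let $W(t)=\operatorname{dist}(t,2\delta\mathbb Z)/\delta$. This triangular wave satisfies $W(t\pm\delta)=1-W(t)$. Let $\Psi(t)=\delta^{-1}\sum_j|t-j\delta|$, summed over the points $j\delta\in[-1,2]$. Both $\Psi+W$ and $\Psi-W$ are convex and piecewise linear on $[-1,2]$. Hence, for $\epsilon>0$, the conditions

$$-1\le\beta_1\le2,\qquad\beta_3\ge\epsilon\{\Psi(\beta_1)+|\beta_2-W(\beta_1)|\}$$

amount to finitely many linear inequalities.

Take $n=4$, unit weights and $X\beta=(\beta_1,\beta_2,\beta_2,\beta_3)^T$, so that $X^TX=\operatorname{diag}(1,2,1)$. Let $y_1,y_2,y_3$ be uniform on $[0,1]$ and $y_4$ uniform on $[-2,-1]$, all independent. Let $\Delta_i=\pm\delta$ with independent random signs. The assumptions of Section 3 hold with $L=1$.

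At the optimum the constraint on $\beta_3$ is tight. For sufficiently small $\epsilon$, depending on $\delta$, both problems have unique solutions, with $\hat\beta_1=y_1$, $\hat\beta_1'=y_1'$ and

$$\hat\beta_2=\operatorname{median}(y_2,y_3,W(y_1)),\qquad\hat\beta_2'=\operatorname{median}(y_2',y_3',1-W(y_1)).$$

With probability $10^{-3}$ we have $y_2<0.1$, $y_3>0.9$ and $0.2\le W(y_1)\le0.3$, and then $\hat\beta_2'-\hat\beta_2\ge0.4$. So $Ed\ge2\times10^{-4}$, however small $\delta$ is. The cause is that equation 2 or 3, when active, has slack $\epsilon$.

**Example 5.2** *Curve fitting and derivative estimation*

Shi and Lukas (2005, Example 5.2) fit a function and its first and second derivatives by trigonometric series. The mean norms of their inverse base matrices are about $16$, $85$ and $4015$, respectively. With the random weights of Theorem 3.2, the bound (3.4) is the same for all three designs, and it is unchanged by monotonicity or concavity constraints. It controls the fitted responses and the active set. It does not control the coefficients, which still reflect the ill-posedness of differentiation. We have not proved a bound $\omega(\eta)\le C\kappa\eta$ for these designs with unit weights.
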